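\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}

\title{Query Bounds for Data Cohesion from Outlier-Type Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data cohesion is determined by the responses to outlier-type queries, each of which asks for the most similar pair in a triple. We ask how many adaptively chosen queries are needed to estimate all values of cohesion on $n$ equally weighted points to within $\eps$, with probability $2/3$. For large $n$ and $\eps\le 1/\log^2 n$, the answer has order $\min\{n^3,n^2\log n/\eps\}$ when the responses come from a dissimilarity. The order is the same when they are the exact response proportions of a crowd whose members each have their own dissimilarity. For general triplet comparison spaces, in the same range, the order is $\min\{n^3,n^2\log n/\eps^2\}$, even if every four points can be placed on a line. The lower bounds are built from point-like sets. We also show that, when $n\ge4$ is a power of two, a method that is always exact must in the worst case query more than half of all triples, even for points on the real line. Only queries are counted, and running time is unrestricted.
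\end{abstract}

\section{Introduction}

Cohesion was proposed by Berenhaut, Moore and Melvin \cite{bmm} as a way to find community structure in data from comparisons of distances. Moore \cite{moore} observed that it depends only on which pair in each triple is closest, and extended it to triplet comparison spaces, where these \emph{outlier-type} comparisons may have weighted responses. One motivation is human-aided computation. There, each response has a cost, and it is rarely possible to ask about all $\binom n3$ triples.

Two ways to save queries are suggested by \cite{moore}. Missing responses can be filled in by transitivity, and a point-like set can be replaced by one weighted point \cite[Section~4 and Proposition~6.4]{moore}. In this work, we determine how much can be saved in the worst case, by these or any other means. All points have equal mass, responses are reported without error, and we count queries rather than time.

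For exact computation, little can be saved. For each power of two $n\ge4$, we give $n$ points on the real line for which exactly $n(n^2-4)/12$ responses, more than half of the total, are needed to determine cohesion. Checking that a given partition into three sets is point-like can also take order $n^3$ queries on the line. In contrast, $O(n^2\log n)$ queries of the standard form $d(x,y)<_?d(x,z)$ determine cohesion for any dissimilarity \cite{bddp}.

For approximation, consistency of the responses does help. Suppose that $n$ is large and that all values of cohesion are wanted to within $\eps\le1/\log^2n$, with probability $2/3$. We prove that the optimal number of outlier-type queries is, up to constant factors,
\[
\min\Big\{n^3,\frac{n^2\log n}{\eps}\Big\}\ \text{ for dissimilarities,}\qquad
\min\Big\{n^3,\frac{n^2\log n}{\eps^2}\Big\}\ \text{ for triplet comparison spaces.}
\]
The first rate also holds for all mixtures of dissimilarities. Thus a crowd may disagree in any way, provided that each member is consistent and each query returns the exact proportions. The second rate holds even when every four points are consistent with an arrangement on a line. We are not aware of an earlier lower bound, or an earlier subcubic upper bound, for this problem.

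In Section~\ref{sec:background}, we define the query model. In Section~\ref{sec:line}, we discuss related work and use point-like sets to obtain the bounds on the line. Section~\ref{sec:lower} contains the two main lower bounds. In Section~\ref{sec:layers}, we estimate local masses and prove the upper bound for general spaces. In Section~\ref{sec:main}, we prove the upper bound for mixtures and collect the results in Theorem~\ref{thm:main}.

\section{Background and Notation}\label{sec:background}

Let $\X$ be a set of $n$ points, each of mass $1/n$. We write $\tau(xy|z)$ for the weight given to the response that $x$ and $y$ are the closest pair among $x,y,z$. As in \cite{moore}, a \emph{triplet comparison function} takes values in $[0,1]$ and satisfies
\[
\tau(xy|z)=\tau(yx|z),\qquad \tau(xy|z)+\tau(xz|y)+\tau(yz|x)=1,\qquad \tau(xy|x)=0\ \text{ for }y\ne x.
\]
A \emph{dissimilarity} is a symmetric function $d\ge0$ with $d(x,x)<d(x,y)$ for $y\neq x$, and $d(x,y)\ne d(x,z)$ for $y\ne z$. It induces the function for which $\tau(xy|z)$ is the indicator of $d(x,y)<\min\{d(x,z),d(y,z)\}$, apart from the forced value $\tau(xx|x)=1/3$.

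For $y\ne x$, let
\[
u(x,y)=\sum_{z\in\X}\big(\tau(xz|y)+\tau(yz|x)\big)=\sum_{z\in\X}\big(1-\tau(xy|z)\big).
\]
This is $n$ times the local mass of \cite{moore}, and it lies in $[2,n]$. The cohesion function of \cite[Definition~5.1]{moore} is then
\begin{equation}\label{eq:cohesion}
C_\tau(x,w)=\frac12\mathbf 1(x=w)+\sum_{y\ne x}\frac{\tau(xw|y)}{u(x,y)}.
\end{equation}
Its average value is $1/2$, so an additive error $\eps$ has the same meaning for every $n$. A set $X\subseteq\X$ is \emph{point-like} if $\tau(xy|z)=\tau(x'y|z)$ whenever $x,x'\in X$ and $\{y,z\}\not\subseteq X$. A partition is point-like if all of its parts are.

\begin{definition}
We consider five classes of triplet comparison functions on $\X$:
\begin{itemize}
\item $\cL_n$, those induced by $n$ points on the real line;
\item $\cD_n$, those induced by a dissimilarity;
\item $\cM_n$, the convex combinations (or \emph{mixtures}) of members of $\cD_n$;
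\item $\cF_n$, those whose restriction to any four points is induced by four points on the real line;
\item $\cT_n$, all triplet comparison functions.
\end{itemize}
\end{definition}

We have $\cL_n\subseteq\cD_n\subseteq\cM_n\subseteq\cT_n$ and $\cF_n\subseteq\cT_n$. A mixture records the response proportions of a crowd of any size in which each member has a dissimilarity. Mixtures are also used in \cite{bfl} to combine several measures of distance.

\begin{definition}
An \emph{outlier-type query} presents three distinct points $x,y,z$ and returns $\tau(xy|z)$, $\tau(xz|y)$ and $\tau(yz|x)$. For a class $\mathcal C$ and $\eps\ge0$, let $Q(\mathcal C,\eps)$ be the least $q$ for which some randomized adaptive algorithm makes at most $q$ queries and, for every $\tau\in\mathcal C$, returns a matrix $\widehat C$ such that
\[
\mathbf P\Big(\max_{x,w\in\X}|\widehat C(x,w)-C_\tau(x,w)|\le\eps\Big)\ge\frac23.
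\]
\end{definition}

Logarithms are natural unless a base is shown, and $1/0=\infty$. We write $f\lesssim g$ or $f=O(g)$ if $f$ is at most an absolute constant times $g$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The phrase ``for large $n$'' and all $o(1)$ terms are uniform in $\eps$ and $\tau$.

\section{Outlier-Type Queries and Point-Like Sets}\label{sec:line}

In this section, we show that many responses can be changed, one at a time, without leaving the class $\cL_n$. We first recall what is known about collecting comparisons.

Baron, Darling, Davis and Pettit \cite{bddp} compute cohesion from $O(n^2\log n)$ standard queries by sorting the points around each $x$. They also introduce a cheaper nearest-neighbor variant of cohesion. The algorithms in \cite{db,fl} reduce running time when the dissimilarities are available. Outlier-type queries were used for crowdsourcing in \cite{hu}. If the responses are promised to come from a binary hierarchy, then $n\log_2n$ adaptive outlier-type queries recover it, while non-adaptive methods need order $n^3$; see \cite{ek} and the references therein. Our lower bounds apply to adaptive methods. They use an obstruction known from the search for acyclic orientations \cite{att}: if all edges of a bipartite graph point from one side to the other, then no edge can be inferred from the rest.

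A \emph{hierarchy} $H$ is a rooted binary tree with leaf set $\X$, and a \emph{cluster} is the set of leaves at or below a node. For distinct $x,y,z$, let $\tau_H(xy|z)=1$ exactly when some cluster contains $x$ and $y$ but not $z$. Every cluster is then point-like. As the next example shows, outlier-type queries need not reveal which member of a cluster lies at its edge.

\begin{example}
Place $a$ at $-10$ and $b$ at $0$. If $y,y'$ are placed at $8,9$, then $a$ is the outlier in both $\{a,b,y\}$ and $\{a,b,y'\}$, and the cohesion $C_\tau(a,b)$ is $0$. Placing $y,y'$ at $11,9$ changes only the response to $\{a,b,y\}$. Placing them at $9,11$ changes only the response to $\{a,b,y'\}$. In either case, $C_\tau(a,b)$ becomes $1/4$.
\end{example}

We call three disjoint clusters $(A,B,Y)$ a \emph{fork} if $B\cup Y$ and $A\cup B\cup Y$ are clusters. A triple with one point in each set of a fork is \emph{critical}. In such a triple, the point of $A$ is the outlier.

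\begin{lemma}\label{lem:flip}
Every $\tau_H$ belongs to $\cL_n$. Suppose further that $(A,B,Y)$ is a fork, $a\in A$, $b\in B$, and $S\subseteq Y$ is a cluster. Let $\tau'$ agree with $\tau_H$ except on the triples $\{a,b,y\}$ with $y\in S$, where $\tau'(ab|y)=1$. Then $\tau'\in\cL_n$ and
\[
C_{\tau'}(a,b)-C_{\tau_H}(a,b)=\frac{|S|}{|A\cup B\cup Y|}.
\]
\end{lemma}

\begin{proof}
We use the usual side-by-side placement of clusters (see, e.g., \cite{heitzig}). To join two finite configurations on the line, move one into $[0,1/4]$ and the other into $[3/4,1]$ by increasing affine maps. Any two points of one configuration are then closer to each other than to any point of the other. Joining along $H$ realizes $\tau_H$. Since either child of a node may be put on the left, we can also arrange that a prescribed cluster lies to the left of all other points.

Choose realizations $\alpha,\beta,\gamma$ of the subtrees on $A,B,Y$, with values in $[0,1/10]$, such that $\alpha(a)=\beta(b)=0$ and $S$ is leftmost in $Y$. We may choose them together with a number $t\in(0,1/10]$ such that $\gamma<t$ on $S$ and $\gamma>t$ on $Y\setminus S$. After multiplying $\gamma$ and $t$ by a small positive number, $t$ is less than every nonzero value of $\alpha$ and $\beta$.

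Place $a'\in A$ at $-1-\alpha(a')$, place $b'\in B$ at $\beta(b')$, and place $y\in Y$ at $1+t-\gamma(y)$. Each of the three sets has diameter at most $0.1$, and the gaps between them are at least $0.8$. Hence every triple with at least two points in the same set has the response given by $\tau_H$. In a triple $\{a',b',y\}$, the pair $a',y$ is farthest apart, and
\[
d(a',b')-d(b',y)=\alpha(a')+2\beta(b')+\gamma(y)-t.
\]
This is negative if $a'=a$, $b'=b$ and $y\in S$, and it is positive otherwise. We have realized $\tau'$ on $A\cup B\cup Y$, and joining along the rest of $H$ realizes it on $\X$. In each construction, a small perturbation removes equal distances without changing any closest pair.

Finally, $u(a,z)$ is unchanged for $z\ne b$, and $\tau(ab|b)=0$ for every $\tau$. So the only terms of \eqref{eq:cohesion} that change for the pair $(a,b)$ are those with $y\in S$. Each increases from $0$ to $1/u(a,y)=1/|A\cup B\cup Y|$.
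\end{proof}

For the complete binary tree, we can now say exactly which responses must be collected before the others can be filled in.

\begin{theorem}\label{thm:exact}
Let $n\ge4$ be a power of two and let $H$ be the complete binary tree. For a collection $\mathcal S$ of triples, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal S$ contains every critical triple.
\item[(b)] The only member of $\cD_n$ that agrees with $\tau_H$ on $\mathcal S$ is $\tau_H$.
\item[(c)] Every member of $\cL_n$ that agrees with $\tau_H$ on $\mathcal S$ has cohesion $C_{\tau_H}$.
\end{enumerate}
There are $n(n^2-4)/12>\frac12\binom n3$ critical triples. An algorithm that always returns the exact cohesion on $\cL_n$ must query all of them on input $\tau_H$.
\end{theorem}

\begin{proof}
Assume (a), let $d$ agree with $\tau_H$ on $\mathcal S$, and take distinct points with $\tau_H(by|a)=1$. Let $X_0\subset\dots\subset X_j$ be the chain of all clusters from the smallest one containing $b,y$ to the smallest one containing $a,b,y$. Put $z_0=y$ and choose $z_i\in X_i\setminus X_{i-1}$, with $z_j=a$. Each triple $\{b,z_{i-1},z_i\}$ is critical, with outlier $z_i$. Therefore $d(b,z_{i-1})<d(b,z_i)$ for each $i$, and so $d(b,y)<d(b,a)$. By symmetry $d(b,y)<d(y,a)$, which proves (b). Clearly (b) implies (c). Lemma~\ref{lem:flip} with $|S|=1$ shows that (c) implies (a).

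A cluster of size $2^i$, with $i\ge2$, is the smallest cluster containing exactly $2\cdot2^{i-1}(2^{i-2})^2$ critical triples. Their total number is therefore
\[
\sum_{i=2}^{\log_2n}\frac n{2^i}\,2^{3i-4}=\frac{n(n^2-4)}{12}=\frac{n+2}{2(n-1)}\binom n3.
\]
The triples queried on input $\tau_H$ by an algorithm that is always exact must satisfy (c).
\end{proof}

\begin{example}
Take $n=1024$. Under the promise of a hierarchy, $10{,}240$ queries suffice \cite{ek}. If we know only that the points lie on a line, then certifying the same cohesion matrix takes $89{,}478{,}144$ queries.
\end{example}

For the rest of this section and the next, let $n$ be large and $0\le\eps\le1/100$. Partition $\X$ into sets $A,B,Y$ with $|A|=|B|=m=\lfloor n/3\rfloor$ and $|Y|=\ell\ge n/3$. Put $k=\lfloor2\eps n\rfloor+1$, so that
\begin{equation}\label{eq:k}
\frac kn>2\eps,\qquad k\le\frac\ell4,\qquad \frac nk\ge\frac13\min\Big\{n,\frac1\eps\Big\}.
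\end{equation}
The next proof is Nisan's block sensitivity argument \cite{nisan}.

\begin{proposition}\label{prop:line}
For large $n$ and $0\le\eps\le1/100$, we have $Q(\cL_n,\eps)\gtrsim\min\{n^3,n^2/\eps\}$. Also, an algorithm that decides whether $\{A,B,Y\}$ is point-like, correctly with probability at least $2/3$ for each $\tau\in\cL_n$, needs at least $m^2\ell/3$ queries.
\end{proposition}

\begin{proof}
Choose $H$ so that $(A,B,Y)$ is a fork and $Y$ contains $\lfloor\ell/k\rfloor$ disjoint clusters of size $k$. Lemma~\ref{lem:flip} gives $m^2\lfloor\ell/k\rfloor$ functions $\tau'\in\cL_n$, which differ from $\tau_H$ on disjoint collections of triples. By \eqref{eq:k}, no output is acceptable for both $\tau_H$ and any one $\tau'$. If the algorithm is run on both with the same random bits, the two runs therefore differ with probability at least $1/3$. They can differ only if the run on $\tau_H$ queries an altered triple. Summing over $\tau'$, the expected number of queries on $\tau_H$ is at least $m^2\lfloor\ell/k\rfloor/3$. The first claim follows from \eqref{eq:k}.

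For the second, use the same argument with clusters of size one. The partition is point-like for $\tau_H$. It is not point-like for $\tau'$, because $\tau'(ab|y)\ne\tau'(a'b|y)$ when $y\in S$ and $a'\in A\setminus\{a\}$.
\end{proof}

In particular, checking the hypothesis of the quotient formula \cite[Proposition~6.4]{moore} can cost as much, up to a constant factor, as querying every triple.

\section{Lower Bounds for Dissimilarities and Triplet Comparison Spaces}\label{sec:lower}

We now alter many triples at once. Fix a hierarchy $H$ in which $(A,B,Y)$ is a fork. For $P\subseteq A\times B\times Y$, let $\tau_P$ agree with $\tau_H$ except on the triples $(a,b,y)\in P$, where $\tau_P(ab|y)=1$. For all $a\in A$, $b\in B$ and $y\in Y$, we have $u(a,y)=n$, and $\tau_P(ab|z)=0$ for $z\in A\cup B$. Hence
\begin{equation}\label{eq:count}
C_{\tau_P}(a,b)=\frac1n\,\#\{y\in Y:(a,b,y)\in P\}.
\end{equation}

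In both proofs below, $P$ is random. By averaging, we may fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ over $P$. We may also assume that it queries only triples in $A\times B\times Y$, and none of them twice. Its \emph{transcript} is its list of queries and responses. The logarithmic factors arise because many independent questions must all be answered correctly, as in strong direct sum theorems \cite{bb}. We need only the following simple fact.

\begin{lemma}\label{lem:coins}
Suppose that the triples are divided into groups, each with a hidden coin, and that the coins and responses of different groups are independent. If a transcript of a deterministic algorithm leaves at least $N$ coins for which both values have conditional probability at least $\eta$, then, given this transcript, the algorithm names all coins correctly with probability at most $e^{-\eta N}$.
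\end{lemma}

\begin{proof}
A possible transcript occurs exactly when its queries have the listed responses. This event is an intersection of conditions on separate groups. The coins are therefore conditionally independent, and any guess is correct with probability at most $(1-\eta)^N$.
\end{proof}

\begin{proposition}\label{prop:lowerD}
For large $n$ and $0\le\eps\le1/100$, we have $Q(\cD_n,\eps)\gtrsim\min\{n^3,n^2\log n/\eps\}$.
\end{proposition}

\begin{proof}
Independently for each $b\in B$, toss a fair coin. On heads, choose a uniform point $a_b\in A$ and an independent uniform $k$-subset $S_b\subseteq Y$, and put $(a_b,b,y)$ in $P$ for all $y\in S_b$. On tails, put no triple containing $b$ in $P$.

To see that $\tau_P\in\cD_n$, realize the subtrees on $A$, $B$ and $Y$ with distances less than $1$, and set
\[
d(a,y)=6,\qquad
d(a,b)=\begin{cases}3&\text{on heads, if }a=a_b,\\5&\text{otherwise,}\end{cases}\qquad
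d(b,y)=\begin{cases}4&\text{on heads, if }y\in S_b,\\2&\text{otherwise.}\end{cases}
\]
After a small perturbation to remove ties, $d$ induces $\tau_P$. By \eqref{eq:k} and \eqref{eq:count}, an acceptable output identifies every coin, since the coin of $b$ is heads exactly when $\widehat C(a,b)>\eps$ for some $a\in A$.

Let $q=\min\{\ell/2,\ell\log m/(8k)\}$, and suppose that the algorithm makes at most $m^2q/12$ queries. Call $b$ \emph{neglected} if at most $mq/2$ queried triples contain $b$ and none of them lies in $P$. At most $m/6$ points of $B$ are in more than $mq/2$ queries. With probability $1-o(1)$, at least $m/3$ coins are tails, and then at least $m/6$ points are neglected.

Fix a transcript and a neglected $b$, and let $q_a$ be the number of queries containing both $a$ and $b$. The responses involving $b$ have likelihood $1$ under tails. Under heads, their likelihood is
\[
\Lambda=\frac1m\sum_{a\in A}\ \prod_{i=0}^{q_a-1}\max\Big\{0,1-\frac k{\ell-i}\Big\}.
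\]
At least half of the points $a$ have $q_a\le q$. Since $q\le\ell/2$ and $k\le\ell/4$, the product for each of these is at least
\[
(1-2k/\ell)^q\ge e^{-4kq/\ell}\ge m^{-1/2}.
\]
Thus $m^{-1/2}/2\le\Lambda\le1$, and both values of the coin have conditional probability at least $m^{-1/2}/4$. By Lemma~\ref{lem:coins}, the algorithm succeeds with probability at most $o(1)+e^{-\sqrt m/24}$, a contradiction. Hence $Q(\cD_n,\eps)>m^2q/12$, and the result follows from \eqref{eq:k}.
\end{proof}

Adding a constant to all distances between distinct points makes each $d$ above a metric and changes no response. So the triangle inequality does not reduce this cost.

Local forms of consistency for ranking systems are studied in \cite{dgl}. The next bound holds even when every four points are consistent with an arrangement on a line.

\begin{proposition}\label{prop:lowerF}
For large $n$ and $0\le\eps\le1/100$, we have $Q(\cF_n,\eps)\gtrsim\min\{n^3,n^2\log n/\eps^2\}$.
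\end{proposition}

\begin{proof}
First, $\tau_P\in\cF_n$ for every $P$. Four points contain at most two triples of $A\times B\times Y$. If they contain no triple of $P$, then their responses are those of the hierarchy inherited from $H$. If they contain two, then their responses are those of a hierarchy in which the points of $A$ and $B$ together form a cluster. If they contain exactly one, then they form an instance of Lemma~\ref{lem:flip} with $|S|=1$. In each case, that lemma places them on a line.

Let $\gamma=\max\{7\eps,3\sqrt{\log n/\ell}\}$, which is at most $1/4$. Independently for each $(a,b)\in A\times B$, choose a fair sign $s_{ab}$, and then put each triple $(a,b,y)$ in $P$ independently with probability $\frac12+s_{ab}\gamma$. By Hoeffding's inequality, the proportion of $y$ selected is within $\gamma/2$ of its mean, except with probability $2e^{-\ell\gamma^2/2}\le2n^{-4}$. So, by \eqref{eq:count}, with probability $1-o(1)$ all pairs satisfy
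\[
s_{ab}\Big(C_{\tau_P}(a,b)-\frac\ell{2n}\Big)\ge\frac{\gamma\ell}{2n}\ge\frac\gamma6>\eps.
\]
The algorithm therefore identifies all signs with probability at least $2/3-o(1)$.

Let $q=\log m/(32\gamma^2)$, and suppose that it makes at most $m^2q/2$ queries. Record a response as $+1$ if the triple is in $P$, and as $-1$ otherwise. Given $s_{ab}$, the responses for $(a,b)$ are independent with mean $2s_{ab}\gamma$. We may thus generate them as a sequence that is revealed in order, whichever points $y$ are queried. By Kolmogorov's maximal inequality, with probability at least $15/16$, all partial sums of length at most $q$ have absolute value at most $2\gamma q+4\sqrt q$. The sequences are independent, so with probability $1-o(1)$ this holds for at least $3m^2/4$ pairs.

At least half of the pairs receive at most $q$ queries. Hence, with probability $1-o(1)$, there are at least $m^2/4$ pairs for which the conditional log-odds of $s_{ab}$, given the transcript, have absolute value at most
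\[
(2\gamma q+4\sqrt q)\log\frac{1+2\gamma}{1-2\gamma}\le8\gamma(2\gamma q+4\sqrt q)=\tfrac12\log m+\sqrt{32\log m}\le\log m.
\]
Lemma~\ref{lem:coins}, with $\eta=1/(m+1)$ and $N=m^2/4$, shows that all signs are identified with probability $o(1)$, a contradiction. Thus $Q(\cF_n,\eps)\gtrsim n^2\log n/\gamma^2$, as required.
\end{proof}

\section{Local Masses and Layers}\label{sec:layers}

We turn to upper bounds. The denominators in \eqref{eq:cohesion} range from $2$ to $n$, and small ones are expensive to estimate. However, only a few of them can be small.

\begin{lemma}\label{lem:few}
Let $\tau\in\cT_n$, $x\in\X$ and $t>0$. At most $2t$ points $y\ne x$ satisfy $u(x,y)\le t$. Consequently,
\[
\sum_{y\ne x}\frac1{u(x,y)}\le2(1+\log n)\qquad\text{and}\qquad\sum_{y:\,u(x,y)>t}\frac1{u(x,y)^2}\le\frac4t.
\]
\end{lemma}

\begin{proof}
Let $S$ be the set of such points. For $y,z\in S$, we have $(1-\tau(xy|z))+(1-\tau(xz|y))\ge1$. Summing over ordered pairs gives $|S|^2\le2\sum_{y\in S}u(x,y)\le2t|S|$. It follows that the $i$th smallest value of $u(x,\cdot)$ is at least $i/2$. This bounds the first sum. The second is at most $\int_0^\infty\min\{t^{-2},4v^{-2}\}\,dv=4/t$.
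\end{proof}

The next two lemmas follow from Bernstein's inequality, and their proofs are given in the Appendix. The first allows us to replace the reciprocals $1/u(x,y)$ with known weights.

\begin{lemma}\label{lem:weights}
Let $n$ be large and $0<\eps\le1/\log^2n$. There is a procedure which, for any $\tau\in\cT_n$ and with probability at least $0.9$, makes $O(n^2\log n/\eps)$ queries and returns weights $\omega(x,y)$ such that
\begin{align}
&\tfrac12\le\omega(x,y)\,u(x,y)\le2&&\text{for all }y\ne x,\label{eq:W1}\\
&\Big|\sum_{y\ne x}\tau(xw|y)\Big(\omega(x,y)-\frac1{u(x,y)}\Big)\Big|\le\eps&&\text{for all }x,w.\label{eq:W2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:mean}
Suppose that we can sample a $[0,1]$-valued random variable with unknown mean $\beta$, and let $0<\eta\le1$. Each of the following can be done with failure probability $O(n^{-5})$.
\begin{enumerate}
\item[(a)] Find $\beta'$ with $\beta\le\beta'\le3\beta+2\eta$, using $O(\log n/\eta)$ samples.
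\item[(b)] Estimate $\beta$ to within $\eta$, using $O((\beta/\eta^2+1/\eta)\log n)$ samples.
\end{enumerate}
\end{lemma}

From now on, we condition on weights satisfying \eqref{eq:W1} and \eqref{eq:W2}. It suffices to estimate all of the sums
\[
\theta(x,w)=\sum_{y\ne x}\omega(x,y)\,\tau(xw|y)
\]
to within $\eps$, and within the claimed number of queries, with probability $1-o(1)$. This gives cohesion to within $2\eps$ with probability at least $0.9-o(1)$. We then replace $\eps$ by $\eps/2$, and halt any run that exceeds its budget.

The weights at $x$ may sum to order $\log n$. To avoid paying this factor, we divide the points into layers.

\begin{definition}
Fix $x$, and list the other points as $y_1,\dots,y_{n-1}$ so that the weights $\omega_i=\omega(x,y_i)$ are nonincreasing. Let $V_i=\sum_{j\ge i}\omega_j$, with $V_n=0$. The \emph{layers} at $x$ are
\[
G_0=\{y_i:V_i<2\},\qquad G_s=\{y_i:2^s\le V_i<2^{s+1}\}\quad\text{for }s\ge1.
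\]
Let $s_*$ be the largest index of a nonempty layer. For $1\le s\le s_*$, the \emph{reference set} is $R_s=\{y_i:V_i\ge2^{s-1}\}$. Finally, put $\delta_s=3\exp(-2^s/16)$.
\end{definition}

\begin{lemma}\label{lem:layers}
Let $\tau\in\cT_n$ and assume \eqref{eq:W1}. Then $2^{s_*}\lesssim\log n$. Each layer $G_s$ has total weight at most $2^{s+1}$ and at most $2\delta_sn$ points. Moreover, for $1\le s\le s_*$,
\begin{equation}\label{eq:layers}
\min\Big\{1,\frac{u(x,y)}{|R_s|}\Big\}\le\delta_s\ \text{ for }y\in G_s,\qquad\frac{u(x,z)}n\le\delta_s\ \text{ for }z\in R_s.
\end{equation}
\end{lemma}

\begin{proof}
The points $y_1,\dots,y_i$ all have $u(x,\cdot)\le2/\omega_i$, so Lemma~\ref{lem:few} gives $\omega_i\le4/i$. Hence $2^{s_*}\le\max\{1,V_1\}\lesssim\log n$. The weight of a nonempty layer $G_s$ is at most $V_i<2^{s+1}$, where $y_i$ is its first point.

Since the minimum of two positive numbers is at most their harmonic mean, for $i\le r\le n-1$ we have
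\begin{equation}\label{eq:log}
\sum_{j=i}^r\omega_j\le\sum_{j=1}^r\min\Big\{\omega_i,\frac4j\Big\}\le\int_0^r\frac{8\omega_i}{4+v\omega_i}\,dv\le8\log(1+r\omega_i).
\end{equation}
Now let $r=|R_s|$, so that $R_s=\{y_1,\dots,y_r\}$. If $y_i\in G_s$, then $i\le r$ and $V_i-V_{r+1}>2^{s-1}$. Thus \eqref{eq:log} gives $1+r\omega_i\ge3/\delta_s$. Applying \eqref{eq:log} to the sum $V_r\ge2^{s-1}$ likewise gives $1+n\omega_r\ge3/\delta_s$. By \eqref{eq:W1}, $u(x,y_i)\le2/\omega_i$, and $u(x,z)\le\min\{n,2/\omega_r\}$ for $z\in R_s$. Both parts of \eqref{eq:layers} now follow from $\min\{1,2/v\}\le3/(1+v)$.

For $s\ge1$, the bound on $|G_s|$ follows from $G_s\subseteq R_s$, \eqref{eq:layers} and Lemma~\ref{lem:few}. For $s=0$, it holds because $\delta_0>1$.
\end{proof}

Sampling each layer separately already matches Proposition~\ref{prop:lowerF}.

\begin{proposition}\label{prop:upperT}
For large $n$ and $0<\eps\le1/\log^2n$, we have $Q(\cT_n,\eps)\lesssim n^2\log n/\eps^2$.
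\end{proposition}

\begin{proof}
Fix $x$ and a nonempty layer $G_s$, of weight $g_s$. Let $\theta_s(w)$ be the contribution of this layer to $\theta(x,w)$. If $y\in G_s$ is drawn with probability $\omega(x,y)/g_s$, then $g_s\tau(xw|y)/2^{s+1}$ lies in $[0,1]$ and has mean $\theta_s(w)/2^{s+1}$. Lemma~\ref{lem:mean}(b), with $\eta=\eps/4^{s+1}$, estimates $\theta_s(w)$ to within $\eps/2^{s+1}$ using
\[
O\Big(\Big(\frac{8^s\theta_s(w)}{\eps^2}+\frac{4^s}\eps\Big)\log n\Big)
\]
queries. With probability $1-o(1)$, this succeeds for all $x$, $w$ and $s$, and the errors for each pair sum to at most $\eps$. Since $\sum_w\tau(xw|y)\le u(x,y)$, we have $\sum_w\theta_s(w)\le2|G_s|\le4\delta_sn$. Also, $\sum_s8^s\delta_s$ converges and $\sum_{s\le s_*}4^s\lesssim\log^2n\le1/\eps$. Summing the costs proves the claim.
\end{proof}

\section{The Role of Transitivity and an Optimality Result}\label{sec:main}

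We now show that, for mixtures of dissimilarities, $1/\eps^2$ can be replaced by $1/\eps$. By Theorem~\ref{thm:exact}, we cannot hope to deduce most responses. Instead, we predict them and sample only to correct the predictions, which is the method of control variates. Transitivity enters twice. First, it gives an upper bound for the responses that is cheap to find.

\begin{lemma}\label{lem:envelope}
Let $\tau\in\cM_n$ and assume \eqref{eq:W1}. Using $O(n^2\log^3n)$ queries, we can find numbers $\rho_{xw}(y)\in(0,1]$ such that, with probability $1-o(1)$, $\tau(xw|y)\le\rho_{xw}(y)$ for all $x,w$ and $y\ne x$, and
\[
\sum_{x,w}W(x,w)^2\lesssim n^2,\qquad\text{where }W(x,w)=\sum_{y\ne x}\omega(x,y)\sqrt{\rho_{xw}(y)}.
\]
\end{lemma}

\begin{proof}
For $y,z\ne x$ and any $w$,
\begin{equation}\label{eq:cycle}
\tau(xw|y)\le\big(1-\tau(xz|w)\big)+\big(1-\tau(xy|z)\big).
\end{equation}
Indeed, for a single dissimilarity, a violation would give $d(x,w)<d(x,y)<d(x,z)<d(x,w)$. The inequality is linear, so it holds for mixtures.

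Fix $x$ and $1\le s\le s_*$, and let $\beta_s(w)$ be the average of $1-\tau(xz|w)$ over $z\in R_s$. Averaging \eqref{eq:cycle} over $R_s$ gives $\tau(xw|y)\le\beta_s(w)+u(x,y)/|R_s|$. Also, $\sum_w\beta_s(w)$ is the average of $u(x,z)$ over $R_s$. Since $\tau\le1$, it follows from \eqref{eq:layers} that
\[
\tau(xw|y)\le\beta_s(w)+\delta_s\ \text{ for }y\in G_s,\qquad\text{and}\qquad\frac1n\sum_w\beta_s(w)\le\delta_s.
\]
Apply Lemma~\ref{lem:mean}(a) with $\eta_s=2^{-s}/\log n$ to obtain $\beta'_s(w)$. This takes $O(\sum_{s\le s_*}2^s\log^2n)=O(\log^3n)$ queries for each pair $(x,w)$, and all estimates succeed with probability $1-o(1)$. Set $\rho_{xw}=1$ on $G_0$, and $\rho_{xw}=\min\{1,\beta'_s(w)+\delta_s\}$ on $G_s$ for $s\ge1$.

The required upper bound on $\tau$ then holds. For $y\in G_s$ with $s\ge1$, the average of $\rho_{xw}(y)$ over $w$ is at most $4\delta_s+2\eta_s$. Minkowski's inequality and Lemma~\ref{lem:layers} give
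\[
\Big(\frac1n\sum_wW(x,w)^2\Big)^{1/2}\le2+\sum_{s=1}^{s_*}2^{s+1}\sqrt{4\delta_s+2\eta_s}\lesssim1+\frac{2^{s_*/2}}{\sqrt{\log n}}\lesssim1.\qedhere
\]
\end{proof}

Second, transitivity makes $\cD_n$ small. Each of its members is determined by an ordering of the pairs, so $\log|\cD_n|\le\log\big(\binom n2!\big)\le n^2\log n$. This limits the total error of a suitable predictor. The next lemma is the standard relative entropy form of Littlestone's halving argument \cite{littlestone}, with the update given by an information projection \cite{csiszar}. We include its short proof.

\begin{lemma}\label{lem:learn}
There is a rule for maintaining a prediction $\hat\tau\in\cM_n$ with the following property. Suppose that $\tau\in\cM_n$, and that values $p_t=\tau(x_tw_t|y_t)$, with $y_t\ne x_t$, are revealed one at a time. If $\hat p_t$ is the value of $\hat\tau(x_tw_t|y_t)$ just before $p_t$ is revealed, then, for every sequence of triples,
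\[
\sum_t\big(\sqrt{p_t}-\sqrt{\hat p_t}\big)^2\le n^2\log n.
\]
\end{lemma}

\begin{proof}
Write $\tau=\sum_{\sigma\in\cD_n}\mu(\sigma)\sigma$ for a probability distribution $\mu$. We maintain a distribution $\pi$ on $\cD_n$, initially uniform, and predict $\hat\tau=\sum_\sigma\pi(\sigma)\sigma$. At a given step, let $E=\{\sigma:\sigma(xw|y)=1\}$, so that $p=\mu(E)$ and $\hat p=\pi(E)$. Multiply $\pi$ by $p/\hat p$ on $E$, and by $(1-p)/(1-\hat p)$ off $E$. The support of $\pi$ always contains that of $\mu$. In particular, if $\hat p\in\{0,1\}$, then $p=\hat p$ and we make no change.

The relative entropy $\sum_\sigma\mu(\sigma)\log(\mu(\sigma)/\pi(\sigma))$ is nonnegative and is initially at most $\log|\cD_n|$. Using $\log v\ge2(1-v^{-1/2})$, we see that an update decreases it by
\[
p\log\frac p{\hat p}+(1-p)\log\frac{1-p}{1-\hat p}\ge2-2\sqrt{p\hat p}-2\sqrt{(1-p)(1-\hat p)}\ge\big(\sqrt p-\sqrt{\hat p}\big)^2.\qedhere
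\]
\end{proof}

We use one predictor for all $n^2$ values of cohesion, so that its total error is paid only once. A similar sharing of one predictor among many questions appears in \cite{hr}. The stopping rule below rests on an exponential supermartingale of the kind used in \cite{fgl}.

\begin{proposition}\label{prop:upperM}
For large $n$ and $0<\eps\le1/\log^2n$, we have $Q(\cM_n,\eps)\lesssim n^2\log n/\eps$.
\end{proposition}

\begin{proof}
The cost of Lemma~\ref{lem:envelope} is within the claimed bound, and we condition on its success. Process the pairs $(x,w)$ one after another, without ever resetting the predictor of Lemma~\ref{lem:learn}. For the current pair, write $p(y)=\tau(xw|y)$, $\rho=\rho_{xw}$, $W=W(x,w)$ and $M=\max\{W,2\}$.

At step $t$, use the current prediction to define $f_t(y)=\min\{\hat\tau(xw|y),\rho(y)\}$. Draw a point $v_t\ne x$, choosing $y$ with probability $\omega(x,y)\sqrt{\rho(y)}/W$. Obtain $p(v_t)$ with at most one query, update the predictor, and set
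\[
\xi_t=\frac{p(v_t)-f_t(v_t)}{\sqrt{\rho(v_t)}},\qquad Z_t=\sum_{y\ne x}\omega(x,y)f_t(y)+W\xi_t.
\]
Stop at the first $T$ for which
\begin{equation}\label{eq:stop}
\eps T\ge\sum_{t\le T}\xi_t^2+3M^2\log n,
\end{equation}
and return $T^{-1}\sum_{t\le T}Z_t$ as the estimate of $\theta(x,w)$.

We first count the queries. Both $p$ and $f_t$ lie between $0$ and $\rho\le1$. Hence $|\xi_t|\le1$ and
\[
\xi_t^2\le4\big(\sqrt{p(v_t)}-\sqrt{f_t(v_t)}\big)^2.
\]
Since $p\le\rho$, replacing $f_t$ by the untruncated prediction cannot decrease the right side. By Lemma~\ref{lem:learn}, the sum of $\xi_t^2$ over all steps of all pairs is at most $4n^2\log n$. In particular, each $T$ is a bounded stopping time. As \eqref{eq:stop} fails at $T-1$, the total number of steps is at most
\[
n^2+\frac1\eps\Big(4n^2\log n+3\log n\sum_{x,w}\big(W(x,w)^2+4\big)\Big)\lesssim\frac{n^2\log n}\eps.
\]

We next bound the error. Let $\E_t$ denote expectation given everything before step $t$. The choice of $v_t$ gives $\E_tZ_t=\theta(x,w)$, and so $Z_t-\theta(x,w)=W(\xi_t-\E_t\xi_t)$. For $|v|\le1/2$, we have $e^{v-v^2}\le1+v$. Thus, for $\lambda=\pm1/M$,
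\[
\E_t\exp(\lambda\xi_t-\lambda^2\xi_t^2)\le1+\lambda\E_t\xi_t\le\exp(\lambda\E_t\xi_t).
\]
It follows that $\exp\big(\lambda\sum_{t\le j}(\xi_t-\E_t\xi_t)-\lambda^2\sum_{t\le j}\xi_t^2\big)$ is a nonnegative supermartingale in $j$ with initial value $1$. By optional stopping and Markov's inequality, with probability at least $1-2n^{-3}$ its value at $T$ is at most $n^3$ for both choices of $\lambda$. In that case,
\[
\Big|\sum_{t\le T}\big(Z_t-\theta(x,w)\big)\Big|\le W\Big(\frac1M\sum_{t\le T}\xi_t^2+3M\log n\Big)\le\eps T,
\]
by $W\le M$ and \eqref{eq:stop}. A union bound over the $n^2$ pairs completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and all $0\le\eps\le1/\log^2n$,
\[
Q(\cD_n,\eps)\asymp Q(\cM_n,\eps)\asymp\min\Big\{n^3,\frac{n^2\log n}\eps\Big\}
\]
and
\[
Q(\cF_n,\eps)\asymp Q(\cT_n,\eps)\asymp\min\Big\{n^3,\frac{n^2\log n}{\eps^2}\Big\}.
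\]
The lower bounds hold on the larger range $0\le\eps\le1/100$.
\end{theorem}

\begin{proof}
Enlarging a class cannot decrease $Q$. The lower bounds therefore follow from Propositions~\ref{prop:lowerD} and~\ref{prop:lowerF}. The upper bounds follow from Propositions~\ref{prop:upperM} and~\ref{prop:upperT}, together with the option of querying every triple.
\end{proof}

\begin{example}
Take $\eps=n^{-1/2}$. A general triplet comparison space requires a constant fraction of all triples in the worst case. For a crowd of individually consistent respondents, order $n^{5/2}\log n$ queries are necessary and sufficient.
\end{example}

\section{Future Directions}

Several gaps remain. For $1/\log^2n<\eps\le1/100$, the upper bounds at $\eps=1/\log^2n$ still apply, but they match our lower bounds only up to powers of $\log n$. For points on a line and $\eps\le1/\log^2n$, Propositions~\ref{prop:line} and~\ref{prop:upperM} leave a factor of at most $O(\log n)$. We do not know whether consistency on every five points, or on any other fixed number, gives the rate $1/\eps$. For use in practice, one would want an efficient replacement for the predictor of Lemma~\ref{lem:learn}, which stores exponentially many weights, and an analysis that allows unequal masses and noisy responses.

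\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
A \emph{trial} for $(x,y)$ draws a uniform $z\in\X$ and declares success with probability $1-\tau(xy|z)$. It uses at most one query and succeeds with probability $u/n$, where $u=u(x,y)$. Let $r=\lceil1/\eps\rceil\ge\log^2n$. A \emph{run} performs trials until there are $r$ successes, and returns the number of trials divided by $rn$.

The waiting time $N$ for one success satisfies $\E(Nu/n)=1$ and $\mathbf P(Nu/n>v)\le e^{1-v}$. So a run returns
\[
\frac1u+\frac1{ru}\sum_{j=1}^r\zeta_j,
\]
where the $\zeta_j$ are independent and centered, with subexponential norms bounded by an absolute constant. For such variables and real coefficients $c_j$, Bernstein's inequality \cite[Theorem~2.8.2]{vershynin} states that
\begin{equation}\label{eq:bern}
\mathbf P\Big(\Big|\sum_jc_j\zeta_j\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_jc_j^2},\frac t{\max_j|c_j|}\Big\}\Big),
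\end{equation}
with $c>0$ absolute. Perform two independent runs for each ordered pair. Call a run \emph{accurate} if its value lies in $[1/(2u),3/(2u)]$. By \eqref{eq:bern}, a run is inaccurate with probability at most $2e^{-cr/4}$, so all runs are accurate with probability $1-o(1)$.

Let $K=\kappa\log n/\eps$, where $\kappa=12/c$. If the first run for $(x,y)$ returns at least $1/(2K)$, compute $u(x,y)$ exactly with at most $n$ queries and let $\omega(x,y)$ be its reciprocal. Otherwise, let $\omega(x,y)$ be the value of the second run. If all runs are accurate, then \eqref{eq:W1} holds, and exact computation is used only when $u(x,y)\le3K$. By Lemma~\ref{lem:few}, these computations cost at most $6Kn^2$ queries. By the same lemma, the expected number of trials is
\[
2\sum_x\sum_{y\ne x}\frac{rn}{u(x,y)}\le4rn^2(1+\log n).
\]
The actual number exceeds twenty times this bound with probability at most $1/20$.

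Finally, condition on the outcomes of the first runs, and suppose that they are accurate. Every pair that uses its second run then has $u(x,y)>K$. The sum in \eqref{eq:W2} has the form $\sum_jc_j\zeta_j$, with $r$ coefficients equal to $\tau(xw|y)/(ru(x,y))$ for each such $y$. Thus $\max_j|c_j|\le1/(rK)$, and Lemma~\ref{lem:few} gives $\sum_jc_j^2\le4/(rK)$. Since $rK\ge\kappa\log n/\eps^2$, inequality \eqref{eq:bern} shows that \eqref{eq:W2} fails for a given pair with probability at most $2n^{-3}$. The total failure probability is at most $1/20+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
The variance of one sample is at most $\beta$. By Bernstein's inequality for bounded variables, the mean $\bar\beta$ of $N$ samples satisfies
\[
\mathbf P(|\bar\beta-\beta|\ge t)\le2\exp\Big(-\frac{Nt^2}{2\beta+t}\Big).
\]
For (a), take $N=\lceil50\log n/\eta\rceil$ and $t=(\beta+\eta)/2$. Then $t^2/(2\beta+t)\ge\eta/10$. So, with probability at least $1-2n^{-5}$, the number $\beta'=2\bar\beta+\eta$ lies in $[\beta,3\beta+2\eta]$.

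For (b), first find $\beta'$ as in (a), and then average $\lceil15\beta'\log n/\eta^2\rceil$ new samples. If the first stage succeeds, this number is within the stated bound and $2\beta+\eta\le3\beta'$. The new mean is then within $\eta$ of $\beta$, except with probability $2n^{-5}$.
\end{proof}

\end{document}
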